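# Mixed-Moments of Gaussian Elliptic Matrices: Universality Modulo a Prime and Lower Bounds on Their Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the large-$N$ mixed-moments of a Gaussian elliptic matrix $X$ with parameter $-1<\rho<1$, and ask how far Dessertaine's closed forms for special products can be extended. We start with an explicit family of products having $r$ factors $X$ in even position. Its shortest expression as a sum of hypergeometric terms has exactly $\frac1{r+1}\binom{3r+1}{r}$ terms, or $\frac1{r+1}\binom{2r}{r}$ in the Ginibre case $\rho=0$. We then show that Ginibre moments are universal modulo every prime $p$: for any context-free grammar in Chomsky normal form, substituting fixed monomials in $X,X^\dagger$ for the letters of a word, after a fixed prefix, gives a moment congruent to the number of parse trees. The same holds, after normalization, for rational $\rho$ when $p$ divides the denominator. Finally, the smallest multilinear formula for the general moment of order $2M$ has size $M^{\Theta(\log M)}$. No hardness hypothesis is used.

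## I. Introduction

### A. General setting

The limiting traces of products of a non-normal random matrix $X$ and its adjoint $X^\dagger$ describe far more than its spectrum. For a Ginibre matrix, such a trace counts the non-crossing pairings that join each $X$ to an $X^\dagger$ [2]. Kemp, Mahlburg, Rattan and Smyth [3] called this enumeration the problem of the Knights and Ladies of the Round Table. Formulas are known for special words [1, 3, 4], and [3] suggests that a general closed formula is out of reach.

To our knowledge, no lower bound has supported this suggestion. The usual tool, $\#\mathsf P$-hardness, is unsuitable, because conditioning on the partner of the first factor computes a moment of order $2M$ in $O(M^3)$ arithmetic operations. We prove lower bounds and a completeness theorem that are compatible with this recursion.

### B. Gaussian elliptic matrices

Let $W_1,W_2$ be independent $N\times N$ GOE matrices with off-diagonal variance $1/N$, and put
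$$X=\sqrt{\tfrac{1+\rho}2}\,W_1+i\sqrt{\tfrac{1-\rho}2}\,W_2 .$$
For $\mathbf P=X^{\epsilon_1}\cdots X^{\epsilon_{2M}}$ with $\epsilon_i\in\{1,\dagger\}$, one has [1, 5]
$$\varphi_\rho(\mathbf P):=\lim_{N\to\infty}\frac1N\,\mathbb E\operatorname{Tr}\mathbf P=\sum_{\pi\in \mathrm{NC}_2(2M)}\rho^{\sigma(\pi)}.\tag{1}$$
Here $\mathrm{NC}_2(2M)$ is the set of non-crossing pairings, and $\sigma(\pi)$ counts the pairs with $\epsilon_i=\epsilon_j$.

Dessertaine [1] evaluates (1) for $X^n(X^\dagger)^m$, and for products in which the number $r$ of factors $X$ in even position is at most $2$. In the second case the answer is a short sum of products of Catalan numbers $C_n$. He proposes extending these formulas to general products.

### C. Outline of the paper and main results

In Section II we extend the formulas to every $r$ and determine their optimal length on the family
$$\mathbf P(\mathbf n)=\prod_{j=1}^r (XX^\dagger)^{n_{2j-1}}X^\dagger(X^\dagger X)^{n_{2j}}X,\qquad \mathbf n\in\mathbb N^{2r}.\tag{2}$$

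**Theorem 1.** *Let $r\ge1$. The least number of hypergeometric terms in $\mathbf n$ whose sum is $\varphi_\rho(\mathbf P(\mathbf n))$ equals $\frac1{r+1}\binom{3r+1}{r}$ if $0<|\rho|<1$, and $C_r$ if $\rho=0$.*

The two and seven Catalan products that [1] uses on this family for $r=1,2$ are therefore optimal, and the number must grow exponentially with $r$.

In Section III we show that, modulo a prime, two letters can imitate any pairing rule. Section IV derives our main result from this.

**Theorem 2.** *Fix a context-free grammar in Chomsky normal form over an alphabet $\Sigma$. For every prime $p$ there are products $\mathbf P_0$ and $\mathbf P_u$, $u\in\Sigma$, of $O(p^3)$ factors $X,X^\dagger$ such that every nonempty word $u_1\cdots u_n$ satisfies*
$$\varphi_0(\mathbf P_0\mathbf P_{u_1}\cdots\mathbf P_{u_n})\equiv\#\{\text{parse trees of }u_1\cdots u_n\}\pmod p.\tag{3}$$
*If $\rho$ is rational and $p$ divides its reduced denominator, the same holds, with other products, for $\rho^{-M}\varphi_\rho$, where $2M$ is the number of factors.*

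Computing Ginibre moments modulo $p$ is thus a hardest context-free counting problem modulo $p$, under reductions that increase length by only a constant factor.

Section V treats formulas valid for all products at once. Encode $X$ by $x_i=1$ and $X^\dagger$ by $x_i=-1$. The unique multilinear polynomial that agrees with (1) is
$$\Phi_M^\rho(x)=\sum_{\pi\in\mathrm{NC}_2(2M)}\ \prod_{(i,j)\in\pi}\Big(\frac{1+\rho}2-\frac{1-\rho}2x_ix_j\Big).\tag{4}$$
A *multilinear formula* is an expression built from variables, real constants, $+$ and $\times$ in which every subexpression is multilinear. A *circuit* may also reuse intermediate results. It is *syntactically multilinear* if the two factors of each product involve disjoint sets of variables.

**Theorem 3.** *For $-1<\rho<1$, the smallest multilinear formula for $\Phi^\rho_M$ has size $M^{\Theta(\log M)}$. Every syntactically multilinear circuit for it has size $\Omega(M^2/\log^2M)$.*

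The range of $\rho$ is sharp, since (4) is a single monomial at $\rho=\pm1$.

Theorem 2 is modeled on Shamir's representation theorem [6] and Greibach's hardest language [7]. Those results replace each letter by a sum or a list of alternatives, whereas (3) allows only one monomial per letter. Related hardness results concern subset sum in free groups [8] and maximum non-crossing matchings over at least four letters [9, 10]. The maximization problem is trivial over two letters. The idea of simulating a machine by a count modulo $2$ was used for pattern avoidance by Garrabrant and Pak [11].

Theorem 3 uses the rank criteria of Raz [12] and of Alon, Kumar and Volk [13]. Raz and Yehudayoff [14] obtain full rank from non-crossing pairings by adding auxiliary variables that select one pairing. The polynomial (4) has no such variables, and our contribution is to make the word itself perform the selection.

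## II. General formula and its optimal length

### A. A sum over faces

Compare $\mathbf P$ with $(XX^\dagger)^M$, writing $a$ where they agree and $b$ where they differ. This gives a word $w\in\{a,b\}^{2M}$, and we write $\mathbf P=\mathbf P[w]$. A non-crossing pairing joins positions of opposite parity. A pair therefore has weight $1$ in (1) if its letters in $w$ are equal, and weight $\rho$ otherwise. In particular,
$$\varphi_0(\mathbf P[w])=\mathcal N(w):=\#\{\text{non-crossing pairings of $w$ joining equal letters}\}.\tag{5}$$

We draw pairs as arcs above the word. A non-crossing set $\nu$ of arcs with distinct endpoints cuts the upper half-plane into *faces*. Let $|F|$ be the number of unpaired positions on the face $F$. Put $\mu(2n)=C_n$ and $\mu(2n+1)=0$. If $w$ has $s$ letters $b$, then
$$\varphi_\rho(\mathbf P[w])=\sum_\nu\rho^{\,s-2|\nu|}(1-\rho^2)^{|\nu|}\prod_F\mu(|F|),\tag{6}$$
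where $\nu$ runs over the non-crossing partial pairings of the letters $b$.

To see this, write the weight of a pair containing $j$ letters $b$ as $\rho^j+(1-\rho^2)\mathbf 1_{j=2}$ and expand. The pairings containing a given $\nu$ are obtained by pairing each face separately, which gives (6). At $\rho=0$ only complete pairings of the letters $b$ remain, and (6) is a standard formula of free probability [2, Lecture 14].

For example, $(X^\dagger)^4(XX^\dagger)^4X^4$ has its letters $b$ in positions $1,3,14,16$. Formula (6) gives
$$1430\rho^4+777\rho^2(1-\rho^2)+42(1-\rho^2)^2=42+693\rho^2+695\rho^4,$$
as tabulated in [1].

### B. The number of terms

The product (2) corresponds to $w=a^{2n_1}b\cdots a^{2n_{2r}}b$. The function $H_\nu(\mathbf n)=\prod_F\mu(|F|)$ is nonzero exactly when each arc of $\nu$ encloses an even number of letters $b$.

Let $E(x)$ and $O(x)$ count such partial pairings on an even and an odd number of points. Considering the first point gives
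$$E=1+xO+x^2E^2,\qquad O=xE+x^2EO.$$
With $T=(1-x^2E)^{-1}$, these equations give $E=T^2$ and $T=1+x^2T^3$. By Lagrange inversion, (6) has $\frac1{r+1}\binom{3r+1}r$ nonzero terms when $0<|\rho|<1$. It has $C_r$ when $\rho=0$.

For the lower bound, identify two functions on $\mathbb N^{2r}$ if they agree outside the zero set of a nonzero polynomial. The classes form a vector space over $\mathbb C(\mathbf n)$. A *hypergeometric term* is a nonzero element $H$ with $H(\mathbf n+\mathbf e_i)=Q_i(\mathbf n)H(\mathbf n)$ for rational functions $Q_i$. Two terms are *similar* if, for some nonzero rational $U$ and all $i$,
$$Q_i(\mathbf n)=Q'_i(\mathbf n)\,U(\mathbf n+\mathbf e_i)/U(\mathbf n).\tag{7}$$
This is an equivalence relation.

As in the one-variable theory [15], a term in the span of other terms is similar to one of them. Indeed, write $H=\sum_lU_lH_l$ with linearly independent $H_l$, shift by $\mathbf e_i$, and compare coefficients.

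The nonzero $H_\nu$ are pairwise dissimilar. The partition of the $2r$ runs $a^{2n_i}$ among the faces determines $\nu$, since the arc above an inner face starts just before its first run and ends just after its last. If $\nu\ne\nu'$, some run $i$ therefore lies on faces $F,F'$ containing different sets of runs. The affine forms $\lambda=|F|/2$ and $\lambda'=|F'|/2$ have integer constant terms and non-proportional linear parts, and
$$\frac{Q_i}{Q_i'}=\frac{(2\lambda+1)(\lambda'+2)}{(\lambda+2)(2\lambda'+1)}.$$
Here the multiplicities of the factors $\lambda+\frac12+k$, $k\in\mathbb Z$, sum to $1$. In $U(\mathbf n+\mathbf e_i)/U(\mathbf n)$ they sum to $0$, so (7) fails.

Now take any expression of the moment as a sum of hypergeometric terms. Each $H_\nu$ that contributes to (6) lies in the span of these terms and the other $H_{\nu'}$. It is thus similar to one of these terms, and different $\nu$ require different ones. This proves Theorem 1. ∎

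## III. Mixed-moments modulo a prime

Throughout this section, $q\ge2$ is a power of a prime $p$, and congruences are modulo $p$.

### A. A congruence for Catalan numbers

Put $g(T)=-\binom{2T-1}{T}$. For $T\ge1$ and $1\le j\le q$,
$$\mu(2qT-j)\equiv\begin{cases}g(T),&j=2,\\0,&j\ne2.\end{cases}\tag{8}$$
This is clear for odd $j$. For $j=2i$, put $n=qT-i$, so that $2n=q(2T-1)+(q-2i)$. We use $C_n=\binom{2n}n-\binom{2n}{n+1}$ and Lucas' congruence
$$\binom{qA+u}{qB+v}\equiv\binom AB\binom uv,\qquad 0\le u,v<q.$$
The first binomial vanishes because $q-i>q-2i$. The second vanishes in the same way if $i\ge2$, and is congruent to $\binom{2T-1}T$ if $i=1$.

### B. Gluing of blocks

To a tuple $\mathbf t=(t_1,\dots,t_L)$ of positive integers, $L\ge1$, we associate the *block*
$$Y(\mathbf t)=b\,a^{2qt_1-1}\,b\,a^{2qt_2-1}\,b\cdots a^{2qt_L-1}\,b.$$
Its length is $1+2q\sum_l t_l$. We show that blocks can behave like single letters.

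Fix tuples $\mathbf t^1,\dots,\mathbf t^n$ of lengths $L_1,\dots,L_n$. For $i<i'$ and $0\le j\le\min(L_i,L_{i'})$, put
$$\kappa_j(i,i')=\prod_{l=1}^j g\big(t^i_{L_i+1-l}+t^{i'}_l\big)\in\mathbb F_p .$$
Write $\kappa(i,i')$ for the value at $j=\min(L_i,L_{i'})$. An interval of indices, possibly empty, is *pairable* if it has a non-crossing pairing with $\kappa\ne0$ on every pair.

A *chain with $k$ links* consists of indices $i_0<\dots<i_k$ and depths $j_1,\dots,j_k$ such that:

- for $1\le s\le k$, the interval strictly between $i_{s-1}$ and $i_s$ is pairable, and $\kappa_{j_s}(i_{s-1},i_s)\ne0$;
- for $1\le s<k$, we have $j_s+j_{s+1}+1=L_{i_s}$.

**Lemma 4.** *Suppose that $\kappa(i,i')=0$ whenever $L_i\ne L_{i'}$, and that every chain has fewer than $q$ links. Then*
$$\mathcal N\big(Y(\mathbf t^1)\cdots Y(\mathbf t^n)\big)\equiv\sum_{\pi\in\mathrm{NC}_2(n)}\ \prod_{(i,i')\in\pi}\kappa(i,i').$$

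*Proof.* Both sides vanish for odd $n$. Otherwise use (6) at $\rho=0$, and fix a pairing $\nu$ of the letters $b$ whose face weights are all nonzero modulo $p$.

Call a gap between consecutive letters $b$ *full* if it lies inside a block. The gaps between blocks and at the two ends of the word are *empty*. Call two blocks *glued* if $L_i=L_{i'}$, their letters $b$ are joined in reverse order, and $\kappa(i,i')\ne0$.

Call an arc $e$ *regular of depth $j$* if there are blocks $i<i'$ with the following properties:

- for $0\le l\le j$, the $(l+1)$-th last $b$ of block $i$ is joined to the $(l+1)$-th $b$ of block $i'$, and $e$ is the arc with $l=j$;
- $\kappa_j(i,i')\neq0$, and the blocks strictly between $i$ and $i'$ are glued in pairs.

The gap just before such an arc is empty exactly when $j=L_i$, and the gap just after it is empty exactly when $j=L_{i'}$. In either case $\kappa(i,i')\ne0$, so $L_i=L_{i'}$. Thus either both gaps are full, or both are empty and the two blocks are glued.

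We prove by induction on length that every arc $e$ is regular. Let $e_1,\dots,e_k$ be the maximal arcs beneath $e$, and let $G_0,\dots,G_k$ be the gaps on the face directly beneath $e$. Each $e_s$ is regular, so these gaps are all empty or all full.

If they are empty, $e$ joins the last $b$ of a block to the first $b$ of a later block, and the blocks in between are glued in pairs. Hence $e$ is regular of depth $0$.

If they are full, let $i_s$ be the block containing $G_s$ and let $j_s$ be the depth of $e_s$. For $0<s<k$, block $i_s$ has $j_s$ full gaps before $G_s$ and $j_{s+1}$ after it. These data form a chain, so $k+1\le q$. The face has weight $\mu(2qT-(k+1))$, where $T$ is the sum of the tuple entries of its gaps. By (8), $k=1$ and the weight is $g(T)\not\equiv0$. Hence $e$ is regular of depth $j_1+1$.

The outer face contains an empty gap, so all its gaps are empty and all blocks are glued in pairs. Conversely, take a non-crossing pairing $\pi$ of the blocks with $\kappa\ne0$ on each pair. It determines one pairing $\nu$, whose weight is $\prod\kappa(i,i')$ by (8). ∎

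### C. Arbitrary pairing rules

Let $\sim$ be any symmetric relation on a set $\{1,\dots,h\}$ of *types*. A non-crossing pairing of a word $v$ of types is *admissible* if it joins related types only. Let $Z(v)$ count these pairings.

An arc is *outer* if it lies beneath no other arc. The *breadth* of $v$ is the largest number of outer arcs in an admissible pairing of a factor (a contiguous subword) of $v$.

**Proposition 5.** *For every $K\ge1$ there are words $Y_1,\dots,Y_h$ in $a,b$, of odd length at most $8(K+1)hp^3$, such that every word $v_1\cdots v_n$ of breadth at most $K$ satisfies*
$$\mathcal N(Y_{v_1}\cdots Y_{v_n})\equiv Z(v_1\cdots v_n).$$

*Proof.* Let $q$ be the least power of $p$ with $q\ge2K+2$. For a type $\tau$, let $Y_\tau$ be the block of the tuple of length $2h$ given by
$$t_l=1+(p^2-p)\mathbf 1_{l=\tau},\qquad t_{2h+1-l}=p-1+(p^2-p)\mathbf 1_{l\not\sim\tau}\qquad(1\le l\le h).$$
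All entries are less than $p^2$, which gives the length bound.

The sum of entry $2h+1-l$ for $\tau$ and entry $l$ for $\tau'$ is $p$, $p^2$ or $2p^2-p$. The last value occurs exactly when $l=\tau'\not\sim\tau$. Lucas' congruence gives
$$g(p)\equiv g(p^2)\equiv-1,\qquad g(2p^2-p)\equiv-\binom{4p-3}{2p-1}\equiv0.$$
For the final step, the binomial is $10$ if $p=2$, and otherwise its arguments end in the digits $p-3<p-1$. Therefore
$$\kappa_h(i,i')=(-1)^h\mathbf 1_{v_i\sim v_{i'}},\qquad\kappa(i,i')=\mathbf 1_{v_i\sim v_{i'}}.$$

In a chain with $k$ links we have $j_s+j_{s+1}=2h-1$. Every second link thus has depth at least $h$ and joins related types. Together with pairings of the intervening intervals, these links give an admissible pairing of a factor with at least $\lfloor k/2\rfloor$ outer arcs. Hence $k\le2K+1<q$, and Lemma 4 applies. ∎

Taking $h=K=n$ encodes the non-crossing perfect matchings of any graph on $\{1,\dots,n\}$. For Theorem 2, both $h$ and $K$ must be independent of $n$.

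## IV. Context-free grammars as mixed-moments

### A. From parse trees to brackets

By the Appendix, we may change the grammar, preserving numbers of parse trees, so that every rule has the form $A\to u$ or $A\to uB_1\cdots B_ju'$, with $u,u'\in\Sigma$ and $j\ge0$. For each letter $u$, add a nonterminal $\hat u$ with the single rule $\hat u\to u$. Replace the final $u'$ of each rule of the second form by $\hat u'$. Every rule now reads
$$\theta:\ A\to uB_1\cdots B_k,$$
and if $k\ge1$, then $B_k$ has a hat and $A$ does not.

Use nonterminals and rules as stack symbols, treating repeated rules as distinct. We write $D$ for a push of the symbol $D$ and $\bar D$ for a pop. To each letter $u$ we attach two lists of words, called *options*, indexed by the rules $\theta$ with terminal $u$:
$$\mathcal R_u=\big(\bar A^2\theta^2\big)_\theta,\qquad \mathcal R'_u=\big(\bar\theta^2B_k^2\cdots B_1^2\big)_\theta .$$
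Symbols are doubled only to make every option have even length.

Let $S$ be the start symbol. Reading a leftmost derivation on a stack identifies the parse trees of $u_1\cdots u_n$ with the choices $R_i\in\mathcal R_{u_i}$, $R_i'\in\mathcal R'_{u_i}$ for which
$$S^2R_1R_1'\cdots R_nR_n'\tag{9}$$
is *well bracketed*. This means that it has a non-crossing pairing, necessarily unique, joining each push to a later pop of the same symbol.

Give rank $1$ to nonterminals without a hat and rank $2$ to their rules. Give rank $3$ to nonterminals with a hat and rank $4$ to their rules. Every option begins with a pop, so in a product of options a pop can be followed directly by a push only inside one option. The push then has strictly larger rank. Three consequences follow.

1. In a well-bracketed factor of a product of options, the outer arcs have strictly increasing ranks, so there are at most four.
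2. A product of options has no factor $\bar DUD$ with $U$ well bracketed or empty, since the rank would increase from $D$ to itself.
3. No cyclic rotation $U$ of a nonempty product of options is well bracketed, since $U^5$ would violate (i), the first of these statements.

We refer to these as (i), (ii) and (iii).

### B. A word that selects one option

For a list $(R_1,\dots,R_s)$, introduce delimiters and write
$$x_1\cdots x_m=\langle R_1\rangle\cdots\langle R_s\rangle .$$
The number $m$ is even. The *selector* of the list is the word
$$\mathsf L\ \ \gamma_1\cdots\gamma_m\ \ \alpha_m\cdots\alpha_1\ \ x_1\cdots x_m\ \ \beta_m\cdots\beta_1\ \ \delta_1\cdots\delta_m\ \ \mathsf R .$$
Each position in each of the $2|\Sigma|$ selectors is a separate type. Among the types of one selector we impose the *auxiliary* relations
$$\mathsf L\sim\langle\,,\qquad\mathsf R\sim\,\rangle,\qquad\gamma_k\sim\alpha_k\sim x_k\sim\beta_k\sim\delta_k,\qquad\gamma_{2k-1}\sim\gamma_{2k},\qquad\delta_{2k-1}\sim\delta_{2k}.$$
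The third expression relates neighboring terms only. We also impose the *stack* relations $D\sim\bar D$ between all pushes and pops of the same symbol. No selector contains both $D$ and $\bar D$.

Let $v$ consist of two pushes $S$, followed by the selectors of $\mathcal R_{u_1},\mathcal R'_{u_1},\dots,\mathcal R_{u_n},\mathcal R'_{u_n}$. Call an arc *legal* if it is an auxiliary arc within one copy of a selector, or a stack arc from a push to a later pop.

Suppose that a whole selector is paired by legal arcs. Then $\mathsf L$ is joined to an opening delimiter and $\mathsf R$ to a later closing delimiter. These two arcs cover all the letters $\alpha$ and $\beta$. A delimiter between the two arcs would have no available partner, so exactly one option $R_j$ is left between them. We say that $R_j$ is *exposed*. Its letters must use stack arcs.

For each $j$, the rest of the selector has exactly one admissible pairing. Beneath the arc from $\mathsf L$, each $x_k$ must be joined to $\alpha_k$. The other letters $\alpha_k$ must then be joined to $\gamma_k$. The remaining letters $\gamma$ form an initial segment of even length and pair consecutively. The right side is symmetric.

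**Lemma 6.** *In an admissible pairing of any factor of $v$, every arc is legal.*

*Proof.* Otherwise take an illegal arc, from $y$ on the left to $y'$ on the right, with only legal arcs beneath it. Its ends lie in different copies of selectors. The stack arcs beneath it spell a well-bracketed word $U$, to which each selector strictly in between contributes one option.

Consider the selector containing $y$. If $y=\mathsf R$, it contributes nothing to $U$. Otherwise its letter $\mathsf R$ is joined to a closing delimiter to the right of $y$, so $y$ is neither a $\beta$ nor a $\delta$. Two cases need a closer look.

- If $y=x_k$, the partner of $\mathsf R$ must be the first delimiter after $y$, since an earlier delimiter would have no available partner. Thus $y$ is not a closing delimiter. The contribution to $U$ is the part of the current option after $y$.
- If $y=\alpha_k$, then $\alpha_1,\dots,\alpha_{k-1}$ must be joined to $x_1,\dots,x_{k-1}$. The same argument shows that $k\ge2$ and that the conclusion for $y=x_{k-1}$ holds.

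By symmetry, $y'$ is not a $\gamma$, an $\alpha$ or an opening delimiter. If $y'=\mathsf L$, its selector contributes nothing. If $y'=x_k$, it contributes the part of the current option before $y'$. If $y'=\beta_k$, the conclusion for $y'=x_{k+1}$ holds.

If the illegal arc is a stack arc, then $yUy'$ is a factor forbidden by (ii). If it is auxiliary, the two selectors come from the same list, and the only remaining possibilities for $(y,y')$ are
$$(\langle\,,\mathsf L),\qquad(\mathsf R,\,\rangle),\qquad(\alpha_k,x_k),\qquad(x_k,\beta_k).$$
In the first two cases, $U$ is a nonempty product of options. In the last two, $U$ consists of a suffix of an option, some whole options, and the complementary prefix of the first option. Each case contradicts (iii). ∎

### C. The congruence and its consequences

By Lemma 6, the admissible pairings of $v$ correspond to the well-bracketed words (9). Hence $Z(v)$ is the number of parse trees of $u_1\cdots u_n$.

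We next bound the breadth. Let $c$ be the largest length of a selector, and take an admissible pairing of a factor of $v$. At most $2c$ outer arcs have an end in the initial $S^2$ or in a selector cut by the boundary of the factor. The other outer arcs are consecutive. By (i), at most four of them are stack arcs. The rest have an end at $\mathsf L$ or $\mathsf R$, and at most two of these occur in a row, since options are nonempty. The breadth is therefore at most $K=2c+14$.

Both $K$ and the number of types depend only on the grammar. Proposition 5 now gives words $w_0$ and $w_u$ of length $O(p^3)$ with
$$\mathcal N(w_0w_{u_1}\cdots w_{u_n})\equiv Z(v)\pmod p.$$
Each of these words consists of an even number of blocks, so it has even length. Thus $\mathbf P[w_0w_{u_1}\cdots w_{u_n}]=\mathbf P[w_0]\mathbf P[w_{u_1}]\cdots\mathbf P[w_{u_n}]$, and (5) gives (3).

If $p$ divides the denominator of $\rho$, substitute $a\mapsto X$ and $b\mapsto X^\dagger$ instead. In $\rho^{-M}\varphi_\rho$, a pair of equal letters has weight $1$, and a pair of different letters has weight $\rho^{-1}\equiv0$. This normalized moment is again congruent to $\mathcal N$. Theorem 2 is proved. ∎

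**Corollary 7.** *Fix a prime $p$ and $\eta\ge1$. Ginibre moments of order $2M$ can be computed modulo $p$ in time $O(M^\eta)$ if and only if, for every fixed grammar in Chomsky normal form, parse trees can be counted modulo $p$ in time $O(n^\eta)$.*

*Proof.* One direction is (3). For the other, the noncommutative generating series of Ginibre moments satisfies $F=1+XFX^\dagger F+X^\dagger FXF$, by conditioning on the first arc. Substituting $F=1+F'$ and splitting long products gives a grammar in Chomsky normal form for $F'$. ∎

In particular, a general formula whose parity could be evaluated in nearly linear time would recognize every unambiguous context-free language in nearly linear time.

Theorem 2 also constrains determinant formulas. Suppose that a logarithmic-space algorithm expressed every Ginibre moment as the determinant of an integer matrix. A word of length $n$ has $2^{O(n)}$ parse trees, so the residues of their number modulo the first $O(n)$ primes decide whether it is zero. Our products can be printed in space $O(\log(pn))$. Every context-free language would then be decidable in logarithmic space with determinant queries.

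## V. Size of multilinear formulas

### A. A rank criterion

Let $f$ be a multilinear polynomial in $2d$ variables, and split the variables into sets $A,B$ of size $d$. Arrange the coefficients of $f$ in a $2^d\times2^d$ matrix, with rows indexed by monomials in $A$ and columns by monomials in $B$. We say that $f$ has *full rank* if this matrix is invertible for every such split.

We use three published results.

- A multilinear formula for a full-rank polynomial has size $d^{\Omega(\log d)}$ [12].
- A syntactically multilinear circuit for a full-rank polynomial has size $\Omega(d^2/\log^2d)$ [13, Section 4].
- A syntactically multilinear circuit of size $s$ and degree $n$ can be replaced by one of polynomial size and depth $O(\log s\log n)$, with two inputs per gate [14].

Conditioning on the first arc of each interval gives a syntactically multilinear circuit of size $O(M^3)$ for (4). Balancing it and expanding it into a formula gives the upper bound $M^{O(\log M)}$.

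For $\lambda=\sqrt{(1+\rho)/(1-\rho)}$ we have $\Phi^\rho_M(\lambda x)=(1+\rho)^M\Phi^0_M(x)$, so we may take $\rho=0$. Substituting constants preserves both kinds of multilinearity. The lower bounds in Theorem 3 therefore follow from the next statement.

**Proposition 8.** *For all large $M$, one can substitute real constants for all but $2d$ variables of $\Phi_M^0$, with $d=M/1155-O(1)$, so that the result has full rank.*

### B. Isolating one pairing

We use Lemma 4 with $p=2$ and $q=16$. For $t,t'\in\{1,2,4\}$, the number $g(t+t')$ is odd exactly when $t=t'$.

Consider the twelve palindromic tuples $(\mathbf c,\mathbf z,\mathbf c^{\rm rev})$. The *color* $\mathbf c$ is one of the four permutations of $(2,1,1,1)$, and the *center* $\mathbf z$ is $(2)$, $(1,1)$ or $(4)$. For these tuples, $\kappa_j=1$ exactly when the first $j$ entries agree. Hence $\kappa=1$ for equal tuples and $\kappa=0$ otherwise.

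The blocks with centers $(2)$ and $(1,1)$ have length $385$. For a given color, they differ only in their middle letter. The blocks with center $(4)$ have length $449$. Since $385$ and $449$ are coprime, we can write
$$M=385(3d+e)+449e',\qquad0\le e<3,\quad0\le e'<385.$$

Place $6d$ points on a circle: $2d$ marked points, each followed by two unmarked ones. Fix a split $A,B$ of the marked points into equal halves. By repeatedly pairing and deleting neighbors from different halves, we obtain a non-crossing pairing $\pi_0$ of the marked points that joins $A$ to $B$.

Each region of the disc cut out by $\pi_0$ has an even number of unmarked points. Join its first unmarked point to its last, its second to its second last, and so on. Every resulting region is bounded by at most two new chords and two old ones. The region between point $6d$ and point $1$ is bounded by one of each. Open the circle there, and surround the diagram by $e+e'$ further nested arcs.

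Call the resulting pairing $\pi$. Its faces are the vertices of a tree whose edges are the arcs. This tree has maximum degree at most four, so we can color its edges with our four colors, giving different colors to edges that meet. Reading the points from left to right is a walk on the tree that crosses each edge twice.

Replace each point by a block with the color of its arc. Use center $(4)$ at the ends of the $e'$ outermost added arcs, and center $(2)$ at all other unmarked points. At marked point $i$, leave the middle letter $z_i\in\{a,b\}$ free. The word has length $2M$, and the positions of its free letters do not depend on the split.

To apply Lemma 4, observe that a stretch of the walk whose colors admit a non-crossing pairing into equal colors is closed. Indeed, two consecutive steps of the same color cross one edge back and forth, and we can delete them and use induction. It follows that two steps of equal color enclosing such a stretch are the two crossings of one edge. In particular, $\pi$ is the only non-crossing pairing into equal colors.

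In a chain we have $j_s+j_{s+1}\ge8$, so one of any two consecutive links has depth at least $4$. Such a link joins equal colors, hence the two crossings of one edge. Two such links cannot share an endpoint, so they alternate with the other links. The walk between successive ones is closed, so their edges all meet at one vertex. There are at most four of them, and a chain has at most nine links.

Lemma 4 therefore gives
$$\mathcal N(w)\equiv\prod_{(i,j)\in\pi_0}\mathbf 1_{z_i=z_j}\pmod2.$$
Index these values by the free letters in $A$ and those in $B$. The resulting integer matrix is a permutation matrix modulo $2$, so it is invertible over $\mathbb R$. Up to the order of rows and columns, it is the coefficient matrix multiplied on both sides by a tensor power of $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. The coefficient matrix is thus invertible as well.

For each split, the determinant of the coefficient matrix is consequently a nonzero polynomial in the other $2M-2d$ variables. There are finitely many splits, so one real substitution makes all these determinants nonzero. This proves Proposition 8 and Theorem 3. ∎

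## VI. Conclusion and extension

The formulas of [1] extend to every $r$ through (6), and on the family (2) no sum of hypergeometric terms is shorter. For $|\rho|<1$, a multilinear formula covering all products needs size $M^{\Theta(\log M)}$. Modulo a prime, any method of evaluating Ginibre moments also counts the parse trees of every fixed grammar, with only a constant-factor increase in input length.

Two restrictions remain. Theorem 3 does not cover formulas with non-multilinear subexpressions. For $\rho\ne0$, Theorem 2 requires $\rho$ to be rational and uses only the primes dividing its denominator. It would be interesting to know whether it holds for every prime $p$ with $\rho^2\not\equiv1\pmod p$.

## Appendix: A two-sided normal form

We recall Rosenkrantz's matrix argument [16], in a form that visibly preserves numbers of parse trees. Okhotin [17] also uses this normal form to represent grammars by brackets.

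Identify each nonterminal with the noncommutative series counting its parse trees, and let $\mathbf A$ be the vector of these series. Summing over rules, define
$$t_A=\sum_{A\to u}u,\qquad G_{BA}=\sum_{A\to BC}C,\qquad J_{AC}=\sum_{A\to BC}B.$$
Put $G^+=\sum_{k\ge1}G^k$ and $J^+=\sum_{k\ge1}J^k$. Written with row vectors and with column vectors respectively, the equations of the grammar give
$$\mathbf A=\mathbf t(1+G^+),\qquad\mathbf A=(1+J^+)\mathbf t.\tag{10}$$

Let $\mathcal V$ be the finite family of entries of $\mathbf A$, $G^+$ and $J^+$. None has a constant term. Let $\mathcal S$ be the set of noncommutative polynomials in $\mathcal V$ with coefficients in $\mathbb N$.

For a letter $u$, let $u^{-1}f$ be the series whose coefficient at $w$ is that of $f$ at $uw$, and define $fu^{-1}$ symmetrically. By (10), both quotients of each entry of $\mathbf A$ lie in $\mathcal S$. The identities
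$$u^{-1}G^+=(u^{-1}G)(1+G^+),\qquad G^+u^{-1}=(1+G^+)(Gu^{-1}),$$
and their analogues for $J$, give the same for all of $\mathcal V$. If $f$ has no constant term, then $u^{-1}(ff')=(u^{-1}f)f'$, and symmetrically on the right. Hence $\mathcal S$ is closed under both quotients.

Let $c_{A,u}$ be the coefficient of the letter $u$ in $A\in\mathcal V$. Then
$$A=\sum_uc_{A,u}\,u+\sum_{u,u'}u\,\big(u^{-1}A\,u'^{-1}\big)\,u'.$$
Expand each middle factor as a polynomial in $\mathcal V$, and read each term, with its multiplicity, as a rule. The rules have the form required in Section IV. These equations determine all coefficients by induction on word length, so the numbers of parse trees are unchanged.
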